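# Critical censoring rates for variable selection in the high-dimensional Tobit model with subgroups

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks how much censoring a subgroup analysis can bear before variable selection becomes computationally hard. We consider a Tobit model with $p$ Gaussian covariates, $s$ nonzero coefficients that are large relative to the noise, and a fixed number $K$ of latent subgroups. Membership may depend arbitrarily on the covariates. At any fixed censoring rate $q<1$, exhaustive search selects the true variables from $O(s\log p)$ observations. For efficient procedures we identify critical rates $0=q_0<q_1\le\dots\le q_{K-1}=1$. If $q_{k-1}<q<q_k$, a polynomial-time algorithm succeeds with $O\{(s\log p)^k\}$ observations. For $k\ge2$ and $s\le\sqrt p$, the exponent $k$ is optimal in the worst case among statistical query algorithms, and a matching bound holds for low-degree tests. With three subgroups, the exponent jumps from 1 to 2 at an explicit censoring rate, numerically about 6.5%. At any fixed $q\in(0,1)$, it equals $K-1$ for all sufficiently large $K$.

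**KEYWORDS** Tobit model; subgroup analysis; variable selection; statistical query; phase transition

## 1. Introduction

Subgroup analysis looks for latent classes of individuals whose responses still differ after adjustment for covariates. Mixture methods specify how membership depends on the covariates (Shen & He, 2015). The concave fusion method of Ma and Huang (2017) gives each class its own intercept and leaves the partition unrestricted. Yan et al. (2021) and Xu et al. (2026) carried this idea to censored survival times.

Responses such as viral load are recorded only above a detection limit. For a homogeneous population, the reparameterization of Olsen (1978) makes the Tobit log-likelihood concave, and Jacobson and Zou (2023) used it for high-dimensional variable selection. Zhang et al. (2024) combined this likelihood with concave fusion. Their main theorem states that the oracle estimator, which knows the partition and the support, is a local minimizer of their objective. A statement of this kind leaves open whether an efficient procedure can find the support from the data.

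Computational barriers are known in related models. Mixtures of sparse regressions with different slopes show a gap between $s$ and $s^2$ observations (Arpino & Venkataramanan, 2023; Brennan & Bresler, 2020; Fan et al., 2018). Diakonikolas et al. (2024) and Verchand et al. (2026) studied barriers caused by unknown truncation and by missingness. In Gaussian single-index models, the difficulty is governed by the order $k$ of the first informative moment of the index given the response (Damian et al., 2024), and the sparse threshold is about $s^k$ (Chen et al., 2026). Diakonikolas et al. (2025) gave algorithms for multi-index models under an assumed bound on such an order. These general results do not determine $k$ for a Tobit model with subgroups. Moreover, with an unrestricted partition, that model need not have any fixed number of indices.

This paper shows that the worst-case exponent is determined by the number of subgroups and the censoring rate. For fixed $K$, Gaussian covariates and strong signals, we characterize it at all but finitely many censoring rates. The upper bounds come from a polynomial-time algorithm that needs no initial estimate and allows an arbitrary partition and an unknown, well-conditioned covariance matrix. The lower bounds hold for statistical query algorithms and low-degree tests when $s\le\sqrt p$.

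Subgroups without censoring give exponent 1, and so does censoring with at most two subgroups. Together they can give exponent $K-1$. The cause is a subgroup lying far below the detection limit, such as patients whose virus is fully suppressed. That subgroup can absorb the tails of the linear predictor, which lets the other subgroups cancel each other's low-order moments. The critical rates measure how large it must be. To our knowledge, this transition has not been described before.

Section 2 introduces the model and the critical rates, and Section 3 gives the algorithm. Section 4 states the upper and lower bounds. Section 5 evaluates the critical rates for small $K$, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

We observe $(x_i,y_i)$, $i=1,\dots,n$, from the model of Zhang et al. (2024),

$$y_i=\max(\pi_{z_i}+x_i^\top\beta+\epsilon_i,\ 0). \tag{1}$$

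Here $x_i\in\mathbb R^p$, the labels $z_i\in\{1,\dots,K\}$ are unobserved, and the intercepts $\pi_1\le\dots\le\pi_K$ are unknown. Subgroups may be empty, so $K\ge2$ is only an upper bound on their number.

Let $V=\{i:y_i>0\}$. We write $\phi$ and $\Phi$ for the density and distribution function of $Z\sim N(0,1)$, and $h_l=\mathrm{He}_l/\sqrt{l!}$ for the orthonormal Hermite polynomials. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors.

### 2.2. Method

Put $r_i(b)=y_i-x_i^\top b$, and suppose that at most $qn$ responses are zero. We assess a candidate $b$ by its *spread*,

$$R(b)=\text{length of the shortest interval containing at least }\tfrac{(1-q)n}{2K}\text{ of the }r_i(b),\ i\in V.$$

This is a quantile version of the criterion of Rousseeuw (1984). To find a direction that improves $b$, we slice the residuals and compute moments of $x_i$ within each slice, in the spirit of Li (1991). The next definition describes when the first $k$ moments reveal nothing.

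**Definition.** Nonnegative measurable functions $f_1,\dots,f_J$ with $\sum_jf_j\le\phi$ form a *$k$-balanced family* if there are real shifts $a_1,\dots,a_J$ such that

$$\sum_{j=1}^J(h_lf_j)(m+a_j)=0\quad\text{for almost every }m,\qquad l=1,\dots,k. \tag{2}$$

The *mass* of the family is $\sum_j\int f_j$. The *critical censoring rates* are $q_0=0$ and

$$q_k=q_k(K)=1-\sup\{\text{mass of a $k$-balanced family of $K-1$ functions}\},\qquad 1\le k\le K-1.$$

One should think of $f_j$ as the density of the standardized linear predictor $t$ on the $j$th observable subgroup, and of $m=t-a_j$ as the noiseless response. Equation (2) says that, given $m$, the first $k$ moments of $t$ are those of $Z$. The remaining mass belongs to a subgroup that is censored.

**Proposition 2.1.** *For every $K\ge2$, we have $0<q_1\le\dots\le q_{K-1}=1$. For $K\ge3$, we have $q_{K-2}<1$ and $q_{K-2}\le3e^{-(K-1)/1800}$.*

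## 3. Computational algorithm

For a covariance matrix $\Sigma$, define symmetric tensors $H_l(x)$ by

$$\exp(w^\top x-w^\top\Sigma w/2)=\sum_{l\ge0}\langle H_l(x),w^{\otimes l}\rangle/\sqrt{l!}. \tag{3}$$

Let $\widehat H_l$ be the same tensors with $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$ in place of $\Sigma$. Let $\mathcal T_d$ keep the $d$ entries of a vector or tensor that are largest in absolute value and set the others to zero.

The inputs are $K$, $q$, $s$, a degree $k$, and the constant $\kappa$ of Condition (C1) below. A tolerance $\xi>0$, independent of $n$, $p$ and $s$, is supplied by Lemma A.4. Set

$$c_1=\frac{\kappa(1-q)}{4K^2},\qquad C_1=\frac4{\sqrt{1-q}},\qquad\gamma=\frac{\xi^2}5,\qquad\delta=\frac{\gamma^2c_1}{8C_1},$$

$$s_1=\lceil s(1+\delta^{-2})\rceil,\qquad s_2=\lceil32s_1/\xi^4\rceil .$$

Let $L$ be the least positive integer with $C_1(1-\delta)^L\le c_1/4$.

The *children* of a vector $b$ are constructed as follows.

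1. Divide the line into consecutive intervals of length $\xi R(b)$. For each interval $I$, put $V_I=\{i\in V:r_i(b)\in I\}$. Call $I$ *heavy* if $|V_I|\ge\xi^2n$.
2. For each heavy $I$ and $1\le l\le k$, compute $T_{I,l}=n^{-1}\sum_{i\in V_I}\widehat H_l(x_i)$. Arrange $\mathcal T_{s_2^l}(T_{I,l})$ as a $p\times p^{l-1}$ matrix and compute a singular value decomposition.
3. For each left singular vector $v$ with singular value at least $\xi^2/4$, form the two vectors $\mathcal T_{s_1}\{b\pm\gamma R(b)v/(2C_1)\}$. These vectors and $b$ itself are the children.

**Algorithm 1.** Sliced moment descent of degree $k$

> Set $b=0$ and repeat the following round.
>
> (a) Generate $L$ generations of descendants of $b$.
>
> (b) Let $b'$ be a descendant with the smallest spread.
>
> (c) If $R(b')>R(b)/2$, stop and return $\widehat\beta=b$. Otherwise set $b=b'$.

**Remark.** Repeated extraction of directions from sliced moments is used by Diakonikolas et al. (2025). Thresholding at a multiple of the true sparsity is taken from Jain et al. (2014). In our setting the partition can create many false directions, and the spread is used to discard them.

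## 4. Theoretical properties

### 4.1. Technical conditions

**(C1)** The pairs $(x_i,\epsilon_i)$ are i.i.d., with $x_i\sim N(0,\Sigma)$ independent of $\epsilon_i\sim N(0,\sigma^2)$, where $\sigma>0$ and $p\ge3$. The eigenvalues of $\Sigma$ lie in $[\kappa^2,1]$ for some $\kappa>0$.

**(C2)** The vector $\beta$ has at most $s\ge1$ nonzero entries, and at most $qn$ responses are zero, where $0\le q<1$.

**(C3)** The triples $(x_i,z_i,\epsilon_i)$ are i.i.d., with $\epsilon_i$ independent of $(x_i,z_i)$.

Neither $\Sigma$ nor $\sigma$ is known. Theorems 4.1 and 4.2 do not use (C3), so there the labels may be chosen after seeing the whole design. We also define

$$\eta=\Phi\big\{\pi_1/(\beta^\top\Sigma\beta+\sigma^2)^{1/2}\big\},$$

the probability that a random individual would be uncensored if placed in the lowest subgroup.

### 4.2. Theoretical results

Put $\tau(b)=(\|b-\beta\|^2+\sigma^2)^{1/2}$. Both upper bounds establish

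$$\tau(\widehat\beta)\le R(\widehat\beta)/c_1\le C\sigma. \tag{4}$$

The constants $c,C>0$ depend only on $K$, $q$, $\kappa$ and, where it appears, $\eta_0$.

**Theorem 4.1.** *Suppose that (C1) holds and $n\ge Cs\log p$. With probability at least $1-1/p$, whenever (C2) holds, a minimizer $\widehat\beta$ of $R$ over $s$-sparse vectors satisfies (4).*

**Theorem 4.2.** *Suppose that (C1) holds, that $n\ge C(s\log p)^k$, and that either*

*(a) $q<q_k$, or*

*(b) $k=1$ and $\eta\ge\eta_0$ for a fixed $\eta_0>0$.*

*With probability at least $1-1/p$, whenever (C2) holds, the output of Algorithm 1 satisfies (4), and the algorithm stops within $C\log(2+\|\beta\|/\sigma)$ rounds. Each round then takes $O\{np^k\log(np)\}$ arithmetic operations and a bounded number of singular value decompositions of matrices with $O(s^k)$ nonzero entries.*

**Corollary 4.3.** *Let $\widehat\beta$ be either estimator, under the conditions of its theorem, and let $C$ be the constant in (4).*

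*(i) If (4) holds and every nonzero $|\beta_j|$ exceeds $2C\sigma$, then $\{j:|\widehat\beta_j|>R(\widehat\beta)/c_1\}$ is the support of $\beta$.*

*(ii) Suppose that (C3) holds with $P(y=0)\le q'<q$, that $n$ is even, and that $n/2$ meets the sample size requirement. If the intercepts of different subgroups differ by more than $8C\sigma\sqrt{\log n}$, then clustering cross-fitted residuals recovers the partition of the uncensored individuals with probability at least $1-2/p-2/n-2e^{-n(q-q')^2}$.*

We now turn to lower bounds. A statistical query algorithm with sample size $n$ accesses the distribution through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). It adaptively submits functions $\psi(x,y)\in[0,1]$. If $\psi$ has mean $\mu$, the oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

**Theorem 4.4.** *Let $2\le k\le K-1$, $q_{k-1}<q<1$, $C\le s\le\sqrt p$ and $\theta>0$. For each $S\subset\{1,\dots,p\}$ of size $s$, there is a law $P_S$ satisfying (1), (C1) and (C3) with*

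$$\Sigma=I_p,\qquad\beta=\theta\sigma1_S,\qquad P_S(y=0)=q,$$

*whose nonempty subgroups have intercepts at least $c\theta\sigma\sqrt s$ apart. The law of $y$ does not depend on $S$. For uniformly distributed $S$, the following hold.*

*(a) There is a valid $\mathrm{VSTAT}(n)$ oracle for which every algorithm that makes at most $M$ queries and returns a set $\widehat S$ of size $s$ satisfies*

$$\frac{\mathbb E|\widehat S\cap S|}{s}\le\frac sp+CM\sqrt{n(1+\theta^2s)}\,\exp\!\big(-cs/n^{1/k}\big).$$

*(b) Let $\mathbb P$ be the mixture of the laws $P_S^{\otimes n}$. Let $\mathbb Q=Q^{\otimes n}$, where $Q$ has the same marginals as $P_S$ but makes $x$ and $y$ independent. Let $F\in L^2(\mathbb Q)$ be a polynomial of degree at most $D$ in the covariates, with coefficients depending arbitrarily on the responses. If $1\le D\le cs/n^{1/k}$, then*

$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le C\,\frac{Dn^{1/k}}s\,\mathrm{Var}_{\mathbb Q}(F).$$

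Suppose that $p\to\infty$, that $M$ and $\theta$ are polynomially bounded in $p$, and that $n=o\{(s/\log p)^k\}$. By (a), only a vanishing fraction of the true variables is found. This is so even when $\theta$ is large enough for both parts of Corollary 4.3. By (b), polynomials of degree $O(\log p)$ cannot separate the data from data in which the covariates play no role.

For a censoring probability $q\in(q_{k-1},q_k)$, Theorem 4.2 applies with a slightly larger value of $q$. The upper and lower bounds therefore agree on $s^k$ up to logarithmic factors. Theorem 4.2(b) shows that a gap requires $\eta\to0$. In the construction of Theorem 4.4, the lowest subgroup lies $2\sqrt{k\log s}$ standard deviations of $x^\top\beta+\epsilon$ below the detection limit.

## 5. Critical rates for a small number of subgroups

For $K=2$ we have $q_1=1$, so there is no gap at any fixed censoring rate. The first transition occurs at $K=3$.

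**Proposition 5.1.** *For three subgroups,*

$$q_1(3)=1-\sup_{a>0}\ 4a\int_0^1\min\left\{\frac{\phi(a+av)}{1-v},\frac{\phi(a-av)}{1+v}\right\}dv, \tag{5}$$

*and $0<q_1(3)<0.1$. Moreover, $q_2(4)<0.14$ and $q_3(5)<0.08$.*

Numerical evaluation of (5) gives $q_1(3)\approx0.065$, attained near $a=1.05$. No proof relies on this value.

| Subgroups | Censoring rate | Exponent, exhaustive search | Exponent, efficient procedures |
|---|---|---|---|
| any fixed $K$ | $q=0$ | 1 | 1 |
| 2 | $q<1$ | 1 | 1 |
| 3 | $q<q_1(3)$ | 1 | 1 |
| 3 | $q_1(3)<q<1$ | 1 | 2 |
| 4 | $0.14\le q<1$ | 1 | 3 |
| 5 | $0.08\le q<1$ | 1 | 4 |

The last column is meant in the sense of Theorems 4.2 and 4.4. Zhang et al. (2024) simulate two and three subgroups at censoring rates of 20% and 40%. At these rates their two cases lie on opposite sides of the transition. Their simulated labels do not depend on the covariates, so those experiments do not include the hard instances.

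## 6. Conclusion

In the Gaussian Tobit model with a fixed number of subgroups and strong signals, order $s\log p$ observations identify the relevant variables at every fixed censoring rate. In the worst case, statistical query algorithms need about $s^k$, where $k$ rises from 1 to $K-1$ as the censoring rate crosses the critical values. Algorithm 1 attains this exponent.

The lower bounds concern two restricted models of computation. The tolerance $\xi$ is obtained by compactness, so Algorithm 1 establishes the exponent and is not a tuned practical method. We have not treated weak signals, non-Gaussian designs or the boundary values $q=q_k$, and we do not know whether the critical rates are always distinct.

## Appendix

### A.1 Proof of Proposition 2.1

**Lemma A.1.** *(i) Consider a $k$-balanced family and put $m_0=\max_j|a_j|$. Then $f_j(m+a_j)=0$ for almost every $|m|>m_0$. In particular, each $f_j$ vanishes almost everywhere outside $[-2m_0,2m_0]$.*

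*(ii) Consider a sequence of $J$-tuples of finite measures $(\mu_j)$ and real shifts $(a_j)$. Suppose that $\mu_j\to f_j(t)\,dt$ weakly, that $\sum_jf_j\le\phi$, and that $|t|^k$ is uniformly integrable along the sequence. Suppose also that*

$$\sum_j\int g(t-a_j+a_{j_0})h_l(t)\,d\mu_j(t)\to0 \tag{A1}$$

*for every index $j_0$, every $1\le l\le k$ and every compactly supported Lipschitz function $g$. Then $(f_j)$ is $k$-balanced.*

*Proof.* (i) For $l=1$, equation (2) reads $\sum_j(m+a_j)f_j(m+a_j)=0$. If $|m|>m_0$, the factors $m+a_j$ all have the same strict sign, so every term vanishes.

(ii) Pass to a subsequence on which every difference $a_j-a_{j'}$ converges in $[-\infty,\infty]$. Call two indices equivalent if the limit is finite. In each class choose an index $j_0$, and put $\bar a_j=\lim(a_j-a_{j_0})$ for $j$ in that class.

In (A1), the terms from other classes tend to zero by uniform integrability, because the support of $g(\cdot-a_j+a_{j_0})$ escapes to infinity. The remaining terms converge to

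$$\int g(m)\sum_{j\sim j_0}(h_lf_j)(m+\bar a_j)\,dm.$$

Since $g$ is arbitrary, the inner sum vanishes almost everywhere. Adding over the classes gives (2) with shifts $\bar a_j$. ∎

Write $J=K-1$. Monotonicity of $q_k$ is immediate from the definition.

*Step 1: $q_1>0$.* Take 1-balanced families whose masses tend to $1-q_1$. They are dominated by $\phi$, so a subsequence converges weakly without loss of mass, and the left side of (A1) is zero throughout. By Lemma A.1, the limit is balanced and has bounded support. Its mass is therefore less than one.

*Step 2: $q_J=1$.* For a $J$-balanced family, put $f(m)=\sum_jf_j(m+a_j)$. By (2), for almost every $m$ and every polynomial $P$ of degree at most $J$,

$$\sum_j(Pf_j)(m+a_j)=f(m)\,\mathbb EP(Z).$$

Taking $P(t)=\prod_j(t-m-a_j)$ gives $f(m)\,\mathbb E\prod_j(Z-m-a_j)=0$. The expectation is a polynomial in $m$ with leading coefficient $(-1)^J$. Hence $f=0$ almost everywhere.

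*Step 3: a $(J-1)$-balanced family, for $J\ge2$.* Let $a_j$ and $w_j>0$ be the nodes and weights of $J$-point Gauss quadrature for $N(0,1)$. Diakonikolas et al. (2017) used this rule to match moments. Here we need a continuum of translated rules whose total density stays below $\phi$.

The rule is exact up to degree $2J-1$, its nodes satisfy $|a_j|\le2\sqrt J$, and it underestimates the mean of a function with nonnegative $(2J)$th derivative (see Szegő, 1975). In particular,

$$\sum_jw_je^{ta_j}\le e^{t^2/2}\quad\text{for all }t. \tag{A2}$$

Let $E(m,a)=e^{-ma-m^2/2}=\sum_{r\ge0}(-m)^r\mathrm{He}_r(a)/r!$, and let $U(m,a)$ be the sum of the terms with $r<J$. For a polynomial $P$ of degree less than $J$, exactness, orthogonality and a Gaussian change of mean give, in turn,

$$\sum_jw_jU(m,a_j)P(m+a_j)=\mathbb E\{U(m,Z)P(m+Z)\}=\mathbb E\{E(m,Z)P(m+Z)\}=\mathbb EP(Z). \tag{A3}$$

Cauchy's estimate on the circle of radius $\sqrt J$ gives $|\mathrm{He}_r(a_j)|/r!\le e^{5J/2}J^{-r/2}$. Therefore, for $|m|\le\sqrt J/30$,

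$$\left|\frac{U(m,a_j)}{E(m,a_j)}-1\right|\le\frac{30}{29}\left(\frac{e^{5/2+1/15+1/1800}}{30}\right)^J\le2^{-J}.$$

Define

$$f_j(m+a_j)=(1+2^{-J})^{-1}w_j\,\phi(m)\,U(m,a_j)\,1\{|m|\le\sqrt J/30\}.$$

These functions are nonnegative, and by (A3) they satisfy (2) for $l<J$. With $t=m+a_j$,

$$f_j(t)\le w_j\phi(m)E(m,a_j)=\phi(t)\,w_je^{ta_j-t^2/2},$$

so (A2) gives $\sum_jf_j\le\phi$. By (A3) with $P=1$, the mass is $P(|Z|\le\sqrt J/30)/(1+2^{-J})$. This is positive and at least $1-3e^{-J/1800}$. ∎

### A.2 Proof of Theorem 4.1

Let $P_n$ be the empirical measure of the pairs $(x_i,\epsilon_i)$, and let $P$ be their common law. We use two standard consequences of (3). First, $\langle H_l(x),w^{\otimes l}\rangle=h_l(w^\top x)$ when $w^\top\Sigma w=1$. Second, $\mathbb E\langle A,H_l(x)\rangle^2\le\|A\|^2$ for every tensor $A$, since $\Sigma\preceq I_p$.

Call the sample *$(\xi,d)$-regular* if the following conditions hold.

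**(R1)** We have $|P_n(\mathcal B)-P(\mathcal B)|\le\xi$ whenever $\mathcal B$ is an intersection of two open or closed half-spaces in $(x,\epsilon)$, each involving at most $d$ coordinates of $x$.

**(R2)** For $1\le l\le k$ and every order-$l$ tensor $A$ with at most $d^l$ nonzero entries,

$$P_n|\langle A,H_l\rangle|\le P|\langle A,H_l\rangle|+\xi\|A\|,\qquad P_n|\langle A,\widehat H_l-H_l\rangle|\le\xi\|A\|.$$

These conditions do not involve $\beta$, the intercepts or the labels.

**Lemma A.2.** *Let $0<\xi\le1$. There is a constant $C'=C'(\xi,k)$ with the following properties. If $n\ge C'd\log p$, then (R1) holds with probability at least $1-1/(3p)$. If $n\ge C'(d\log p)^k$, the sample is $(\xi,d)$-regular with probability at least $1-1/p$.*

*Proof.* By Sauer's lemma and a union over supports, the class in (R1) has VC dimension $O(d\log p)$. The expected uniform deviation is thus $O(\sqrt{d\log p/n})$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality gives the first claim.

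For (R2), let $W$ be the supremum of $\big|(P_n-P)|\langle A,H_l\rangle|\big|$ over the admissible $A$ with $\|A\|\le1$. Such tensors have entrywise $\ell_1$ norm at most $d^{l/2}$. Put $r=2\log p$, and let $\varsigma_i$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$\|W\|_{L^r}\le4d^{l/2}\Big\|\max_\alpha\Big|n^{-1}\sum_i\varsigma_iH_l(x_i)_\alpha\Big|\Big\|_{L^r},$$

where $\alpha$ ranges over the $p^l$ entries.

Given the signs, each average is a Gaussian polynomial of degree $l$ with second moment at most $1/n$. By hypercontractivity, its $L^r$ norm is at most $r^{l/2}n^{-1/2}$ (Janson, 1997, Theorem 5.10). Hence

$$\|W\|_{L^r}\le4(edr)^{l/2}n^{-1/2}\le\xi/(3ek)$$

when $C'$ is large. Markov's inequality yields the first part of (R2), for all $l\le k$, outside an event of probability $1/(3p)$.

By Bernstein's inequality, all entries of $\widehat\Sigma-\Sigma$ are $O(\sqrt{\log p/n})$ outside a further event of probability $1/(3p)$. Replacing $\Sigma$ by $\widehat\Sigma$ multiplies (3) by $\exp\{w^\top(\Sigma-\widehat\Sigma)w/2\}$. Each entry of $\widehat H_l-H_l$ is therefore a combination of boundedly many terms with bounded coefficients. Each term is an entry of some $H_{l'}$, $l'<l$, multiplied by one or more entries of $\Sigma-\widehat\Sigma$.

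The first part of (R2) gives $P_n|(H_{l'})_\alpha|\le2$. Thus $P_n|\langle A,\widehat H_l-H_l\rangle|=O(d^{l/2}\sqrt{\log p/n})\,\|A\|$, which proves the second part. ∎

**Lemma A.3.** *Suppose that (C2) and (R1) hold with $\xi\le c_1$. If $b-\beta$ is $d$-sparse, then $c_1\tau(b)\le R(b)\le C_1\tau(b)$.*

*Proof.* Write $\tau=\tau(b)$. For $i\in V$ we have $r_i(b)=\pi_{z_i}+W_i$, where $W_i=x_i^\top(\beta-b)+\epsilon_i$. Under $P$, this linear form is centred normal with standard deviation in $[\kappa\tau,\tau]$.

By Chebyshev's inequality and (R1), at most $(1-q)n/2$ indices have $|W_i|>2\tau/\sqrt{1-q}$. Some subgroup contains at least $(1-q)n/(2K)$ of the remaining uncensored indices. This proves the upper bound.

If $r_i(b)$ lies in a given interval of length $R(b)$, then $W_i$ lies in one of $K$ intervals of that length. Hence $(1-q)/(2K)\le K\{R(b)/(\kappa\tau)+\xi\}$, which proves the lower bound. ∎

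The minimum in Theorem 4.1 is attained, because it is the least value of finitely many linear programs, one for each support and each eligible subset of $V$. Apply the two lemmas with $\xi=c_1$ and $d=2s$. They give $c_1\tau(\widehat\beta)\le R(\widehat\beta)\le R(\beta)\le C_1\sigma$. ∎

### A.3 Proof of Theorem 4.2

The following lemma connects the censoring rate to the degree of the algorithm.

**Lemma A.4.** *There is $\xi\in(0,c_1]$, depending only on $K,q,\kappa,k$ and, in case (b), $\eta_0$, with the following property. Suppose that (C2) and case (a) or (b) of Theorem 4.2 hold, and that the sample is $(\xi,d)$-regular with $d\ge s$. Let $\Delta=\beta-b$ be $d$-sparse with $\|\Delta\|\ge\sigma/\xi$, and put $u=\Delta/\|\Delta\|$. Then*

$$|\langle T_{I,l},u^{\otimes l}\rangle|\ge\xi^2$$

*for some heavy interval $I$ and some $1\le l\le k$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\xi\to0$. Each has its own dimension, parameters, sample, labels and vector $b$. All limits below are along this deterministic sequence.

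*Step 1: limiting densities.* Put $\rho=(\Delta^\top\Sigma\Delta)^{1/2}$, $t_i=x_i^\top\Delta/\rho$ and $a_j=-\pi_j/\rho$. Then

$$r_i(b)/\rho=t_i-a_{z_i}+\epsilon_i/\rho\quad(i\in V),\qquad\sigma/\rho\le\xi/\kappa,\qquad c_1\le R(b)/\rho\le2C_1/\kappa, \tag{A4}$$

where the last bounds come from Lemma A.3.

By (R1), the empirical law of the $t_i$ tends to $N(0,1)$. By (R2) with $A=(\Delta/\rho)^{\otimes k}$, we have $\limsup P_n|h_k(t)|\le\mathbb E|h_k(Z)|$. Together these facts make $|h_k(t)|$, and hence $|t|^k$, uniformly integrable.

Let $\mu_j$ place mass $1/n$ at each $t_i$ with $i\in V$ and $z_i=j$. Along a subsequence, $\mu_j\to f_j(t)\,dt$ weakly, where $\sum_jf_j\le\phi$ and $\sum_j\int f_j\ge1-q$.

*Step 2: the limit is balanced.* Fix $j_0$, $l$ and $g$ as in (A1). The left side of (A1) is

$$n^{-1}\sum_{i\in V}g(t_i-a_{z_i}+a_{j_0})\,h_l(t_i).$$

For $i\in V_I$, replace the argument of $g$ by $m_I/\rho+a_{j_0}$, where $m_I$ is the midpoint of $I$. By (A4), the argument changes by at most $|\epsilon_i|/\rho+O(\xi)$. This tends to zero in $P_n$-probability by (R1). Since $g$ is bounded and Lipschitz, uniform integrability shows that the sum changes by $o(1)$.

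The new sum is

$$\sum_Ig(m_I/\rho+a_{j_0})\,n^{-1}\sum_{i\in V_I}h_l(t_i).$$

By (A4) and the compact support of $g$, only $O(1/\xi)$ intervals contribute. Those that are not heavy contain a fraction $O(\xi)$ of the sample, so they contribute $o(1)$ by uniform integrability.

On the heavy intervals, replace $h_l(t_i)$ by $\langle\widehat H_l(x_i),(\Delta/\rho)^{\otimes l}\rangle$. By (R2), the total change is $O(\xi)$. Since we have a counterexample, each heavy interval now contributes $O(\xi^2)$, and together they contribute $O(\xi)$.

Thus (A1) holds. By Lemma A.1, the family $(f_1,\dots,f_K)$ is $k$-balanced and is supported in a compact subset of some interval $(-t_0,t_0)$.

*Step 3: the lowest subgroup disappears.* Let $\mathcal H=\{\pi_1+x^\top\beta+\epsilon>0\}$, so that $P(\mathcal H)=\eta$. An individual in $\mathcal H$ is uncensored whatever its label.

One of $t$ and $-t$ has nonnegative correlation with $x^\top\beta+\epsilon$. A normal pair with nonnegative correlation is positively quadrant dependent, so $P(\mathcal H,\ \pm t\ge t_0)\ge\eta\,\Phi(-t_0)$ for that sign. By (R1),

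$$\sum_j\mu_j(|t|\ge t_0)\ge\eta\,\Phi(-t_0)-\xi.$$

The left side tends to zero by Step 2, so $\eta\to0$. This is a contradiction in case (b).

Every uncensored member of subgroup 1 lies in $\mathcal H$. Hence $\mu_1(\mathbb R)\le\eta+\xi\to0$, and $f_1=0$. The remaining $K-1$ functions form a $k$-balanced family of mass at least $1-q$. Thus $q_k\le q$, which is a contradiction in case (a). ∎

Fix this $\xi$. By Lemma A.2, the sample is $(\xi,s_2)$-regular with probability at least $1-1/p$, and we work on that event. Let $b$ be $s_1$-sparse with $\|\Delta\|\ge\sigma/\xi$. We show that some child $b^+$ satisfies

$$\|b^+-\beta\|\le(1-\delta)\|\Delta\|. \tag{A5}$$

*A useful direction.* Let $T=T_{I,l}$ be any of the tensors computed, and let $T^\circ=\mathcal T_{s_2^l}(T)$. By (R2),

$$\|T^\circ\|^2=\langle T,T^\circ\rangle\le P_n|\langle T^\circ,\widehat H_l\rangle|\le(1+2\xi)\|T^\circ\|,$$

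so $\|T^\circ\|\le2$. Every discarded entry therefore has absolute value at most $2s_2^{-l/2}$. The vector $u$ is $2s_1$-sparse, so

$$|\langle T-T^\circ,u^{\otimes l}\rangle|\le2(2s_1/s_2)^{l/2}\le\xi^2/2.$$

Now take the tensor given by Lemma A.4. Let $\lambda_j$ and $v_j$ be the singular values and left singular vectors of the matrix form of $T^\circ$. Then

$$\sum_j\lambda_j^2\langle v_j,u\rangle^2\ge\langle T^\circ,u^{\otimes l}\rangle^2\ge\xi^4/4,\qquad\sum_j\lambda_j^2\le4.$$

The terms with $\lambda_j<\xi^2/4$ contribute at most $\xi^4/16$. Some retained vector $v$ therefore has $\langle v,u\rangle^2\ge3\xi^4/64\ge\gamma^2$. Choose its sign so that $\langle v,u\rangle\ge\gamma$.

*Contraction.* By Lemma A.3, the step $a=\gamma R(b)/(2C_1)$ lies between $\gamma c_1\|\Delta\|/(2C_1)$ and $\gamma\|\Delta\|$. Thus $w=b+av$ satisfies

$$\|w-\beta\|^2\le\|\Delta\|^2-a\gamma\|\Delta\|\le(1-4\delta)\|\Delta\|^2.$$

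If thresholding discards anything, it keeps at least $s_1-s$ entries outside the support of $\beta$. Each of these is at least as large in absolute value as any discarded entry. The discarded entries on the support therefore have norm at most $\{s/(s_1-s)\}^{1/2}\|w-\beta\|\le\delta\|w-\beta\|$. Discarding entries off the support only reduces the error. Hence

$$\|\mathcal T_{s_1}(w)-\beta\|\le(1+\delta)(1-2\delta)\|\Delta\|,$$

which proves (A5).

*Termination.* Every vector is its own child. By (A5), some descendant of $b$ in generation $L$ is within $\max\{(1-\delta)^L\|b-\beta\|,\ \sigma/\xi\}$ of $\beta$. Lemma A.3 then gives

$$R(b')\le R(b)/4+2C_1\sigma/\xi.$$

When the algorithm stops, $R(b')>R(b)/2$, so $R(b)<8C_1\sigma/\xi$. Together with Lemma A.3, this proves (4).

Each earlier round at least halves the spread, which starts at no more than $C_1\tau(0)$ and never falls below $c_1\sigma$. This bounds the number of rounds.

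There are at most $\xi^{-2}$ heavy intervals, and each matrix has at most $64\xi^{-4}$ retained singular vectors. A round therefore visits a bounded number of vectors. For each of them, forming and sorting the residuals and tensor entries takes $O\{np^k\log(np)\}$ operations. The matrix $\widehat\Sigma$ is needed only when $k\ge2$. ∎

### A.4 Proof of Corollary 4.3

Part (i) follows from $\max_j|\widehat\beta_j-\beta_j|\le R(\widehat\beta)/c_1\le C\sigma$.

For (ii), compute the estimator on each half of the sample, and form each residual with the estimator from the other half. By Hoeffding's inequality and the relevant theorem, (4) holds on both halves except with probability $2/p+2e^{-n(q-q')^2}$. Let $\widehat\tau\le C\sigma$ be the larger of the two values of $R(\widehat\beta)/c_1$.

Given the other half, $x_i^\top(\beta-\widehat\beta)+\epsilon_i$ is centred normal with standard deviation at most $\tau(\widehat\beta)$. Outside a further event of probability $2/n$, every uncensored residual is therefore within $2\widehat\tau\sqrt{\log n}$ of its intercept. Two uncensored individuals then share a subgroup exactly when their residuals differ by at most $4\widehat\tau\sqrt{\log n}$. ∎

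### A.5 Proof of Theorem 4.4

*Step 1: construction.* Since $q>q_{k-1}$, there is a $(k-1)$-balanced family $f_2,\dots,f_K$ with mass $v>1-q$. Merge functions with equal shifts and omit null functions. Put $m_0=\max_j|a_j|$, and choose $A_0>0$ with $v\,\Phi(A_0)>1-q$.

Let $B=\theta\sigma\sqrt s$ and $t=s^{-1/2}1_S^\top x$, so that $x^\top\beta=Bt$. For $\omega\in[0,1]$, define the membership probabilities $p_j(t)=P(z=j\mid x)$ and the intercepts by

$$p_j(t)=\omega f_j(t)/\phi(t),\qquad\pi_j=B(m_0-a_j)+A_0\sigma\qquad(j\ge2),$$

$$p_1(t)=1-\sum_{j\ge2}p_j(t),\qquad\pi_1=-2\sqrt{k(B^2+\sigma^2)\log s}.$$

The intercepts are at least $cB$ apart, $\eta\le s^{-2k}$, and the law of $(t,y)$ does not depend on $S$. On $\{z\ge2\}$,

$$y=\max\{B(m_0+m)+A_0\sigma+\epsilon,\ 0\},\qquad m=t-a_z\in[-m_0,m_0]. \tag{A6}$$

The probability $P(y>0)$ is affine in $\omega$. It equals $\eta<1-q$ at $\omega=0$ once $s\ge C$, and it is always at least $\omega v\,\Phi(A_0)$. We can therefore choose $\omega$ so that $P(y>0)=1-q$. This choice satisfies $\omega\le(1-q)/\{v\,\Phi(A_0)\}<1$.

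*Step 2: conditional moments.* Put $\zeta_l(y)=\mathbb E\{h_l(t)\mid y\}$ and $\nu_l=\mathbb E\zeta_l^2\le1$. Let $1\le l<k$. By (2) and (A6),

$$\mathbb E\{h_l(t)g(y)1(z\ge2)\}=0$$

for every bounded $g$. Taking $g=1$ also shows that $\mathbb E\{h_l(t)1(z=1)\}=0$. Hence

$$\mathbb E\{h_l(t)g(y)\}=\mathbb E\big[h_l(t)\{g(y)-g(0)\}1(z=1,\,y>0)\big].$$

The event on the right has probability at most $\eta$, and $q\,g(0)^2\le\mathbb Eg(y)^2$. By Hölder's inequality, the right side is at most

$$\|h_l(Z)\|_{L^4}\,\eta^{1/4}(1+q^{-1/2})\,\|g(y)\|_{L^2}$$

in absolute value. Thus $\nu_l\le C\eta^{1/2}\le Cs^{-k}$. The series $G(w)=\sum_{l\ge1}\nu_lw^l$ therefore satisfies

$$G(w)\le Cw^k\qquad(1/s\le w\le1/2). \tag{A7}$$

*Step 3: likelihood ratios.* Let $\Lambda_S=dP_S/dQ$, and let $\phi_\sigma$ be the density of $\epsilon$. The response is a function of $(z,Bt+\epsilon)$. The data processing inequality for the $\chi^2$ divergence gives

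$$\mathbb E_Q\Lambda_S^2\le\sum_j\int\frac{\mathbb E\{p_j(t)^2\phi_\sigma(w-Bt)^2\}}{\mathbb E\{p_j(t)\phi_\sigma(w-Bt)\}}\,dw.$$

For $j\ge2$, the integrand is at most $\sup_{|t|\le2m_0}\phi_\sigma(w-Bt)$, so the integral is at most $1+2m_0B/\sigma$. For $j=1$, we have $1-\omega\le p_1\le1$, and the integral with $p_1$ replaced by 1 equals $1+B^2/\sigma^2$. Consequently $\mathbb E_Q\Lambda_S^2\le C(1+\theta^2s)$.

In $L^2(Q)$ we have $\Lambda_S=\sum_{l\ge0}\zeta_l(y)h_l(t)$. As in Damian et al. (2024), orthogonality gives, with $N=|S\cap S'|$,

$$\mathbb E_Q(\Lambda_S-1)(\Lambda_{S'}-1)=G(N/s),\qquad G(1)\le C(1+\theta^2s). \tag{A8}$$

For independent uniform $S$ and $S'$, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives

$$\mathbb Ee^N\le\{1+(e-1)s/p\}^s\le e^{e-1}<6. \tag{A9}$$

Set $w_0=c_0n^{-1/k}$, where $c_0\le1/2$ is small enough that $Cw_0^k\le1/(4n)$ for the constant in (A7). Since $G(0)=0$, we have $G(N/s)\le1/(4n)$ whenever $N\le sw_0$.

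*Step 4: statistical queries.* We use the average correlation argument of Feldman et al. (2017). Fix a query $\psi$, with mean $\mu_S$ under $P_S$, and with mean $\mu_Q$ and variance $v_Q$ under $Q$. If $v_Q=0$, the two means agree, so assume $v_Q>0$.

Put $e_S=|\mu_S-\mu_Q|$. If $\mu_Q$ is not a valid answer under $P_S$, then

$$v_Q\le\mu_Q(1-\mu_Q)\le\mu_S(1-\mu_S)+e_S<2ne_S^2.$$

Let $\mathcal U$ be the collection of $S$ with $\mu_S-\mu_Q>\sqrt{v_Q/(2n)}$, and suppose that it has probability $\alpha>0$. Average $\mu_S-\mu_Q=\mathbb E_Q\{(\Lambda_S-1)(\psi-\mu_Q)\}$ over $\mathcal U$ and apply the Cauchy–Schwarz inequality. By (A8) and (A9),

$$\frac1{2n}<\mathbb E\{G(N/s)\mid S,S'\in\mathcal U\}\le\frac1{4n}+\frac{6G(1)e^{-sw_0}}{\alpha^2}.$$

Hence $\alpha\le\alpha_0:=\sqrt{24nG(1)}\,e^{-sw_0/2}$. The same bound holds for deviations of the opposite sign.

Let the oracle return $\mu_Q$ whenever that answer is valid, and $\mu_S$ otherwise. Fix the internal randomness of the algorithm. If it receives the answers $\mu_Q$ throughout, its queries and output do not depend on $S$, and its expected overlap with $S$ is $s^2/p$. The actual run differs from this one with probability at most $2M\alpha_0$. This proves (a).

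*Step 5: low-degree tests.* We bound the low-degree likelihood ratio (see Kunisky et al., 2019). Expand $d\mathbb P/d\mathbb Q=\mathbb E_S\prod_i\Lambda_S(x_i,y_i)$ in Hermite polynomials of the covariates. Its component of degree zero is 1. Its component of degree $d\ge1$ has squared norm $b_d\,\mathbb E(N/s)^d$, where $b_d\ge0$ is the coefficient of $w^d$ in $\{1+G(w)\}^n$.

Suppose that $1\le D\le sw_0/2$. Then $w_0\ge1/s$, and (A7) gives

$$b_d\le w_0^{-d}e^{nG(w_0)}\le e^{1/4}w_0^{-d}.$$

By (A9), $\mathbb EN^d\le6\,d!\le6D^d$ for $d\le D$. The components of degrees $1,\dots,D$ therefore have total squared norm at most

$$6e^{1/4}\sum_{d=1}^D\Big(\frac D{sw_0}\Big)^d\le\frac{16D}{sw_0}.$$

Part (b) follows from the Cauchy–Schwarz inequality. ∎

### A.6 Proof of Proposition 5.1

*Three subgroups.* A 1-balanced pair with equal shifts has mass zero. After translating $m$, we may therefore take the shifts to be $a$ and $-a$ with $a>0$. Equation (2) becomes

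$$(a+m)f_1(m+a)=(a-m)f_2(m-a),$$

and both functions vanish for $|m|>a$. Thus $f_1$ lives on $(0,2a)$ and $f_2$ on $(-2a,0)$.

These intervals are disjoint. The constraint $f_1+f_2\le\phi$ therefore says exactly that the common value of the two sides is at most $\min\{(a+m)\phi(a+m),\ (a-m)\phi(a-m)\}$. The mass is the integral of the common value against $2a/(a^2-m^2)$ over $(-a,a)$, so it is largest when this bound is attained. Substituting $m=av$ gives (5).

At $a=1$, the inequality $\operatorname{artanh}v\ge v$ shows that the second term in the minimum in (5) is the smaller one. The mass is then

$$4\int_0^1\frac{\phi(t)}{2-t}\,dt\ge2\int_0^1\Big(1+\frac t2+\frac{t^2}4+\frac{t^3}8\Big)\phi(t)\,dt>0.9.$$

Positivity of $q_1(3)$ is part of Proposition 2.1.

*Four and five subgroups.* We use the polynomial reproduction property of B-splines (Schoenberg, 1946). Let $J\in\{3,4\}$ and $d=\sqrt{12/J}$. Let $f$ be the density of a sum of $J$ independent uniform variables on $[-d/2,d/2]$.

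The first three moments of $f$ are those of $Z$, and its Fourier transform has zeros of order $J$ at the nonzero multiples of $2\pi/d$. Hence, for $1\le l<J$, all Fourier coefficients of the periodic function $\sum_{j\in\mathbb Z}(h_lf)(m+jd)$ vanish.

Put $v=1/\max(f/\phi)$ and $a_j=(j-1-J/2)d$ for $j=1,\dots,J$. The restrictions of $vf$ to the intervals $[a_j,a_j+d)$ then form a $(J-1)$-balanced family of mass $v$. Since $f$ is even, it remains to maximize $f/\phi$ over $t\ge0$.

For $J=3$, the density $f$ equals $(3-t^2)/8$ on $[0,1]$ and $(3-t)^2/16$ on $[1,3]$. On these intervals, $(f/\phi)'$ has the sign of $t(1-t^2)$ and of $(t-1)(2-t)$, respectively. The maximum is at $t=2$, so $v=16\phi(2)>0.86$.

For $J=4$, put $w=t/\sqrt3$. Then $\sqrt3f$ equals $2/3-w^2+w^3/2$ for $w\in[0,1]$ and $(2-w)^3/6$ for $w\in[1,2]$. On these intervals, $(f/\phi)'$ has the sign of $w^2(1-w)^2$ and of $-(1-w)^2$, respectively. The maximum is at $w=1$, so $v=6\sqrt3\,\phi(\sqrt3)>0.92$. ∎
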